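# Exact Implementations of WPGMA and Other Common Clustering Algorithms in Nearly Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The known $O(n^2)$ bounds for closest-pair clustering count arithmetic operations. In WPGMA, and in UPGMA on fractional input, the dissimilarities computed can have $\Omega(n^3)$ bits in total, and rounding them can change the output. We show that the exact output can be obtained without this cost. WPGMA and the median method can be executed exactly in optimal $O(n^2)$ deterministic time on word-size integer input. Two classes of Lance–Williams formulae with $b$-bit coefficients can be executed exactly in deterministic time $(n^2b)^{1+o(1)}$, or in Las Vegas time $\tilde O(n^2b)$. These include UPGMA on $b$-bit fractions and the flexible methods on $b$-bit integers. The main tool is a data structure for exactly comparing numbers produced by long chains of affine maps.

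**Key Words:** Hierarchical clustering, WPGMA, UPGMA, exact computation, bit complexity, design of algorithms

## 1 Introduction

The most widely used hierarchical clustering algorithms follow the *globally closest pair* (GCP) scheme. The input is a symmetric dissimilarity matrix $D$ over $n$ elements, each of which starts as a singleton cluster. The algorithm repeatedly joins two clusters $A,A'$ of minimal dissimilarity, and computes the dissimilarity between $C=A\cup A'$ and every other cluster $B$ by a *reduction formula*. The classical formulae have the form given by Lance and Williams [14]:

$$D(C,B)\leftarrow \alpha D(A,B)+\alpha' D(A',B)+\beta D(A,A')+\gamma\,|D(A,B)-D(A',B)|. \tag{1}$$

The coefficients may depend on $|A|$, $|A'|$ and $|B|$. We say that a formula is of **class I** if $\beta=0$. It is of **class II** if $\gamma=0$ and its coefficients do not depend on $|B|$. Table 1 gives examples.

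| Method | $\alpha$ | $\beta$ | $\gamma$ | Class |
|---|---|---|---|---|
| Single, complete linkage | $1/2$ | $0$ | $-1/2$, $1/2$ | I |
| UPGMA | $\lvert A\rvert/\lvert C\rvert$ | $0$ | $0$ | I, II |
| WPGMA | $1/2$ | $0$ | $0$ | I, II |
| Centroid | $\lvert A\rvert/\lvert C\rvert$ | $-\alpha\alpha'$ | $0$ | II |
| Median | $1/2$ | $-1/4$ | $0$ | II |
| Flexible [14] | $(1-\beta)/2$ | constant | $0$ | II |
| Flexible UPGMA [4] | $(1-\beta)\lvert A\rvert/\lvert C\rvert$ | constant | $0$ | II |

Table 1: Common reduction formulae. The coefficient $\alpha'$ is defined symmetrically.

The scheme can be carried out in $O(n^2)$ arithmetic operations. Eppstein [9] achieves this for every formula. The simpler nearest-neighbor chain technique [16, 17] joins *locally* closest pairs, and Gronau and Moran [12] proved that this is equivalent to the GCP scheme when the formula is convex and commutative. They also showed that the equivalence fails once the formula of UPGMA is rounded.

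Their example points to a gap in these results. A computer must either round the dissimilarities or let them grow. Rounding creates and destroys ties, to which these algorithms are known to be sensitive [10]. Letting them grow is harmless for single and complete linkage. It is also harmless for UPGMA, the centroid method and Ward's method on integer input, where closed forms keep the entries short. In the other methods of Table 1, each join may multiply the denominators. The same happens in UPGMA when the input consists of fractions, such as Jaccard coefficients. Explicit arithmetic can then take cubic time, and we know of no earlier subcubic bound on the bit complexity of these cases.

We show that exactness and nearly quadratic time can be had together.

- WPGMA and the median method can be executed exactly in $O(n^2)$ deterministic time, when each input entry is an integer that fits in a machine word (Theorem 5.3). This is optimal.
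- Suppose the coefficients are efficiently computable $b$-bit fractions. Every class I formula on $b$-bit fractions, and every class II formula on $b$-bit integers, can be executed exactly in deterministic time $(n^2b)^{1+o(1)}$ or in Las Vegas time $\tilde O(n^2b)$ (Theorem 4.2). The input itself has $\Theta(n^2b)$ bits. Neither convexity nor commutativity is assumed.
- More generally, any computation that adds, subtracts, multiplies and compares rationals can be executed exactly in time nearly linear in its input length and number of comparisons, provided that each number is an arithmetic operand at most once (Corollary 3.5).

The closest earlier technique is that of Karczmarz, Nadara and Sokołowski [13], who compare long *sums* of fractions in order to compute exact shortest paths. From them we take the general design: levels of increasing precision, a graph of near-coincidences, and pieces of small diameter that are kept in sorted order. Clustering also multiplies its numbers. This lets them converge to fixed points, so that a cycle of near-coincidences need not be an exact identity. We overcome this by measuring each number relative to a nearby short fraction, and by treating slopes and translations in two separate stages.

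Section 2 examines rounded and explicit arithmetic. Section 3 presents the comparison structure, and Section 4 applies it to the GCP scheme. Section 5 gives the optimal implementation of WPGMA and the median method.

## 2 Implementations Using Rounded or Explicit Dissimilarities

In this section we fix the model and show why the two direct approaches fail.

The *length* of a fraction $p/q$ in lowest terms is $\ell(p/q)=1+\log\max\{|p|,|q|\}$, where logarithms are binary. A *$b$-bit fraction* has length at most $b$. The length of a sum, difference or product is at most the sum of the lengths of its operands.

Except in Section 5, we use a RAM with words of logarithmic size, and $\tilde O$ hides factors polylogarithmic in the problem size. Multiplication, division, gcd and continued fraction expansion of $t$-bit numbers take $\tilde O(t)$ time [11, 19]. A *Las Vegas* bound means that the output is always correct, and that the time bound holds with probability at least $1-1/n$ (in Section 3, $1-1/N$).

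Ties between cluster pairs are resolved by a fixed priority that can be evaluated in constant time, such as the lexicographic order of their smallest elements. An implementation is *exact* if it returns the joins that the GCP scheme makes over the rationals under this priority, together with the dissimilarity of each join.

Call an implementation of WPGMA a *$p$-bit implementation* if it encodes every matrix entry in $p$ bits, obtains each new entry from its two operands by a fixed rule, and selects pairs deterministically from the current matrix alone.

**Lemma 2.1.** *If $p<n-3$, every $p$-bit implementation of WPGMA errs on some input that has entries in $\{1,\dots,n+2\}$ and a unique correct hierarchy.*

*Proof.* Let $m=n-3$ and $\sigma,\tau\in\{0,1\}^m$. The elements are $x_0,\dots,x_m,y,z$. Put $D(x_s,x_t)=\max\{s,t\}$, $D(y,z)=n+2$ and $D(x_0,y)=D(x_0,z)=n$. For $t\ge1$ put $D(x_t,y)=n+\sigma_t$ and $D(x_t,z)=n+\tau_t$.

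WPGMA adds $x_1,\dots,x_m$ to $x_0$ in this order. The resulting cluster has dissimilarity $n+\sum_t\sigma_t2^{t-m-1}$ to $y$, and similarly to $z$. If $\sigma\neq\tau$, the smaller of these two values determines the next join.

Suppose the implementation always makes the first $m$ joins correctly. Since $p<m$, some two strings $\sigma\ne\tau$ lead to the same encoded value. The inputs $(\sigma,\tau)$ and $(\tau,\sigma)$ then lead to the same stored matrix, but they require different joins. $\square$

The same construction shows the cost of explicit arithmetic. Take $n/2$ elements $x_t$, and $n/2$ elements like $y$ with $\sigma_1=1$. The $t$-th join produces $n/2$ entries with $t$ fractional bits each, so the entries have $\Omega(n^3)$ bits in total. For UPGMA the same holds with $D(x_t,y)=n+1/p_t$, where $p_t$ is the $t$-th prime.

One might settle for a rounded average that at least satisfies the hypotheses of [12]. For a symmetric formula $F(x,y)$, convexity means that $F(x,y)$ lies between $x$ and $y$, and commutativity means that

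$$F(F(x,y),F(z,u))=F(F(x,z),F(y,u)). \tag{2}$$

No finite number system allows this. The proof uses Aczél's dyadic construction [1].

**Lemma 2.2.** *Let $R$ be a finite set of reals, and let $F:R\times R\to R$ be symmetric, convex and commutative. If $x<y$ are in $R$ and $m=F(x,y)$, then $F(x,m)=F(m,y)=m$. In particular, $F$ misses the average of one of these two pairs by at least $(y-x)/4$.*

*Proof.* Apply $F$ along a complete binary tree of depth $j$. The result does not depend on the order of the leaves. Indeed, by induction each half can be permuted freely, and (2) exchanges the two middle quarters. These moves generate all permutations.

Let $f(k/2^j)$ be the result when $k$ leaves equal $y$ and the others equal $x$. Since $F(v,v)=v$, this defines $f$ on the dyadic numbers of $[0,1]$, and $f(\frac{s+t}{2})=F(f(s),f(t))$. By convexity and induction on $j$, the function $f$ is nondecreasing.

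As $R$ is finite, $f(s)=f(t)$ for some $s<t$. Averaging $j$ times with a dyadic $u$ shows that $f$ is constant between $u+2^{-j}(s-u)$ and $u+2^{-j}(t-u)$. Every point of $(0,1)$ is interior to such an interval, for large $j$ and suitable $u$. Hence $f$ is constant on $(0,1)$, and $f(1/4)=f(1/2)=f(3/4)$. $\square$

## 3 Comparing Long Numbers Without Computing Them

In this section we construct the data structure behind Theorem 4.2.

A *map* is a function $g(x)=(px+r)/q$, given by integers with $p,q\neq0$. Its *slope* is $p/q$ and its *weight* is $\lceil\log(|p|+|q|+|r|)\rceil$. Maps are composed by multiplying the matrices $\left(\begin{smallmatrix}p&r\\0&q\end{smallmatrix}\right)$. Weight is subadditive under composition and is unchanged by inversion. For $\lambda\ne0$, the function $\lambda x+\mu$ is a map of weight at most $\ell(\lambda)+\ell(\mu)+1$. A sequence of maps of total weight $t$ can be composed in $\tilde O(t)$ time along a balanced tree.

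An *affine tree* starts as a root of value $0$ and supports two operations:

- **Extend**$(v,g)$ gives the node $v$ a new child $u$ of value $x_u=g(x_v)$.
- **Compare**$(u,v)$ returns the sign of $x_u-x_v$, which may be $0$.

Operations may depend on the results of earlier comparisons. Let $N$ be a known bound on the total weight of the maps plus the number of comparisons. We may assume that $N$ exceeds any fixed constant. The *depth* $\mathrm{dep}(u)$ is the total weight on the path from the root to $u$.

A comparison is expensive only if it reveals a near-coincidence between two numbers. We record these coincidences as edges of a graph, and deduce most new ones from old ones along short walks. The first lemma supplies the walks. Part (a) is in the spirit of the network decompositions of [3]. Part (b) uses the random shifts of [15, 8], as does [13].

**Lemma 3.1.** *Let the edges of a multigraph with at most $N^2$ vertices and $N^2$ edges arrive one at a time. For a suitable $L\ge10\log N$, each edge $\{u,v\}$ can be answered in time $L^{O(1)}$ by two walks with a common first vertex, one ending at $u$ and the other at $v$. Each walk consists of at most $L$ edges that have already arrived. Either of the following can be guaranteed.*

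*(a) The procedure is deterministic, $L=2^{O(\sqrt{\log N})}$, and at most $L$ distinct returned walks end at any one vertex.*

*(b) The procedure is randomized and $L=O(\log^2N)$. The same bound holds with probability at least $1-N^{-3}$, provided that the edge sequence is independent of the random bits.*

*Proof.* (a) Let $\Delta=2^{\lceil\sqrt{\log N}\rceil}$. We use graphs $\Gamma_0,\Gamma_1,\dots$, where $\Gamma_0$ is the input. In each graph, a vertex keeps up to $\Delta$ edges, leading to distinct neighbors.

A vertex receives a *parent* when it comes to keep $\Delta$ edges. If none of its $\Delta$ neighbors is marked, it marks them all and is its own parent. Otherwise its parent is a vertex that marked one of them. In both cases we fix a walk of at most two edges from the parent to the vertex.

An edge $\{u,v\}$ of $\Gamma_j$ is handled as follows.

- If $u=v$, return the trivial walk twice.
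- If one endpoint, say $u$, keeps an edge to the other, or has room to keep this one, return the kept edge as a walk from $v$ to $u$, and the trivial walk at $v$.
- Otherwise both endpoints have parents. Pass to $\Gamma_{j+1}$ an edge between the parents, which stands for a walk of at most five edges of $\Gamma_j$. Extend the two walks obtained by the fixed walks to $u$ and $v$.

Distinct parents mark disjoint sets, so each graph has at most $1/\Delta$ times as many vertices as the previous one. Hence there are $k=O(\sqrt{\log N})$ graphs. A returned walk is determined by its last vertex, an index $j$, and at most one edge kept by the $j$-th ancestor of that vertex. So each vertex is the end of at most $k(\Delta+1)$ walks, and each walk has $O(5^k)$ input edges.

(b) Let $\Lambda=30\lceil\log N\rceil$. Each vertex $c$ draws an integer $\delta_c\ge0$ with $\Pr[\delta_c\ge k]=2^{-k}$, truncated at $\Lambda$. The *score* of a walk of $j$ edges starting at $c$ is $\delta_c-j$. Initially we store the trivial walks. Let $\varphi(v)$ be the best score of a stored walk ending at $v$, so $0\le\varphi(v)\le\Lambda$.

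When $\{u,v\}$ arrives, say with $\varphi(u)\ge\varphi(v)$, take a best walk $W$ to $u$. Store its extension to $v$, unless a walk to $v$ with the same first vertex and the same number of edges is already stored. Return $W$ and that stored walk. Both have at most $\Lambda+1$ edges.

Let $d_t(c,v)$ be the least number of edges in a walk from $c$ to $v$ that uses a subsequence of the first $t$ edges. It does not depend on the shifts $\delta$. By induction on $t$, after $t$ edges we have

$$\varphi_t(v)=\max_c\,(\delta_c-d_t(c,v)).$$

Truncation has probability below $N^{-20}$, so we ignore it in the following estimate. Fix $v,t,m$, and let $S=\{c:\delta_c-d_t(c,v)\ge m-1\}$. Given $S$, each of its members independently satisfies $\delta_c-d_t(c,v)\ge m+1$ with probability at least $1/4$. Therefore

$$\Pr[\,\varphi_t(v)=m\text{ and }|S|>\Lambda\,]\le(3/4)^\Lambda\le N^{-12}.$$

With probability at least $1-N^{-3}$, this event occurs for no triple $v,t,m$.

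A walk to $v$ stored at a time when $\varphi(v)$ becomes or remains $m$ has score $m$ or $m-1$. Its first vertex lies in the set $S$ for the last time $t$ with $\varphi_t(v)=m$. So there are at most $2\Lambda$ such walks for each $m$, and at most $1+2\Lambda(\Lambda+1)$ walks end at $v$. $\square$

In (b), two facts hold for every graph and every outcome of the random bits: each walk has at most $L$ edges, and at most $L+1$ walks share both endpoints. Correctness will rely only on these facts.

For an integer $P\ge1$, the *$P$-anchor* of a node $u$ is its highest ancestor, possibly $u$ itself, of depth at least $(\lfloor\mathrm{dep}(u)/P\rfloor-1)P$.

**Lemma 3.2.** *The path from a node to its $P$-anchor has weight less than $2P$. There are at most $1+N/P$ distinct $P$-anchors.*

*Proof.* The first claim is immediate. For the second, view each edge as a segment whose length is its weight. For every anchor $a$ other than the root, choose a node $u$ with anchor $a$, and put $j=\lfloor\mathrm{dep}(u)/P\rfloor-1$. Assign to $a$ the part of the path to $u$ at depths strictly between $jP$ and $(j+1)P$.

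If two such parts meet, they have the same $j$, and the two paths share a node deeper than $jP$. The two anchors are then equal. Thus the parts are disjoint, and each has length $P$. $\square$

We say that $x$ is *known to $t$ bits* if we hold a floating-point number $\hat x$ with $|\hat x-x|\le2^{-t}|x|$. This determines the sign of $x$, and whether $x=0$. All exponents below have $O(\log N)$ bits.

**Lemma 3.3.** *Let $T\ge6$, and let $x$ be known to $t\ge4T$ bits, with a mantissa of $O(t)$ bits. In $\tilde O(t)$ time one can find a fraction $\xi$, with numerator and denominator at most $2^T$ in absolute value, such that*

$$|px+r|\ge2^{-4T}|x-\xi|\qquad\text{for all integers } p\ne0,\ r \text{ with } |p|,|r|\le2^T. \tag{3}$$

*Proof.* Call a fraction *small* if it satisfies the bounds stated for $\xi$. Distinct small fractions differ by at least $2^{-2T}$. It suffices to show that $|x-s|\ge2^{-4T}|x-\xi|$ for every small $s$.

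If $|\hat x|>2^{T+2}$, take $\xi=0$, since then $|x-s|\ge|x|/2$. Otherwise $|x|\le2^{T+3}$ and $|x-\hat x|\le2^{-2T-3}$, and there are two cases.

- If a small fraction lies within $2^{-2T-2}$ of $\hat x$, take it as $\xi$. It is the small fraction nearest to $x$.
- If there is none, take $\xi=0$. Then $|x-s|\ge2^{-2T-3}\ge2^{-4T}|x|$.

If $|\hat x|\le2^{-2T-2}$, the first case holds with $\xi=0$. Otherwise $\hat x$ is a fraction of length $O(t)$. By Legendre's theorem, the only candidate for the first case is its last convergent with denominator at most $2^T$. $\square$

**Theorem 3.4.** *The operations on an affine tree can be performed exactly in total deterministic time $N\cdot2^{O(\sqrt{\log N})}$, or in total Las Vegas time $\tilde O(N)$.*

*Proof.* Take $L$ from Lemma 3.1, and put $P_0=L$ and $P_{i+1}=200L^2P_i$. A *query of level $i$* specifies nodes $u,v$ and integers $p,q,r$ with $|p|+|q|+|r|\le2^{P_i}$. It asks for $px_u+qx_v+r$ to $P_i$ bits. A comparison is a query of level $0$.

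We describe how level $i$ answers its queries, in fact to $2P_i$ bits, with occasional help from level $i+1$. Write

$$P=P_i,\quad \Pi=P_{i+1},\quad H=5P,\quad T=3LH,\quad \eta=2^{-4LT},\quad\theta=2^{-\Pi/3}.$$

Since $4LT=60L^2P$, we have $\theta\le2^{-2P-6}\eta$. Floating-point operations at this level use $\Pi$-bit mantissas. The procedure uses two devices, a filter and a store of sorted walks.

**The filter.** Suppose that $M\ge0$ is known to $\Pi/2$ bits, and that we hold $\hat f$ with

$$|\hat f-f|\le\theta(|f|+M). \tag{4}$$

We *accept* $\hat f$ if $|\hat f|\ge\eta\hat M/2$. In that case $|f|\ge\eta M/4$, so by (4) $f$ is known to $2P+3$ bits. If we reject, then $M>0$ and $|f|<\eta M$.

**Sorted walks.** Consider a graph in which each vertex $v$ has a value $z_v$, and each edge from $v$ to $v'$ carries a map $g$. When traversed backwards, the edge carries $g^{-1}$. For a walk $W$ ending at $v$, let $g_W$ be the composition of the maps along it, and put $y_W=g_W^{-1}(z_v)$.

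Suppose that Lemma 3.1 answers this edge with walks $W$ to $v$ and $W'$ to $v'$. Then $G=g_{W'}^{-1}\circ g\circ g_W$ is the map of a closed walk of at most $3L$ edges, and

$$z_{v'}-g(z_v)=\mathrm{slope}(g_{W'})\cdot\big(y_{W'}-G(y_W)\big). \tag{5}$$

We use two such graphs. In both, each $y_W$ will be the image of a node value under a known map of weight at most $2LT$. A difference $y_{W'}-y_W$, with denominators cleared, is therefore a legal query of level $i+1$.

The returned walks with a given first vertex are kept in a balanced search tree, sorted by $y_W$. We store the gaps between consecutive values, and each internal node stores the sum of the gaps below it, recomputed from its children upon any change. Inserting a new walk takes $O(\log N)$ queries of level $i+1$.

The difference $y_{W'}-y_W$ of two walks in the same tree is then, up to sign, a sum of $O(\log N)$ stored nonnegative numbers. No cancellation occurs in these sums. So the difference is known to $\Pi/2$ bits *without any further query*.

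A query of level $i$ is answered in up to four steps.

**Step 1: passing to anchors.** Compose the maps leading to $u$ and $v$ from their $P$-anchors $a$ and $a'$, and clear denominators. By Lemma 3.2, it remains to evaluate a form

$$f=px_a+qx_{a'}+r,\qquad |p|+|q|+|r|\le2^H,$$

with new integer coefficients. If $P\ge N$, both anchors are the root and $f=r$, so this level is the last one. If $a=a'$, we collect terms. If no variable remains, we are done. If only one remains, we may assume that $p\neq0$, $q=0$ and $a'=a$.

**Step 2: direct evaluation.** When an anchor $a$ is first met, we query $x_a$ at level $i+1$ and compute $\xi_a$ by Lemma 3.3. A second query gives $\varepsilon_a=x_a-\xi_a$ to $\Pi/2$ bits. Both are stored. Now

$$f=p\varepsilon_a+q\varepsilon_{a'}+(p\xi_a+q\xi_{a'}+r).$$

We compute the last term exactly, and add the three terms in floating point. Let $M=\max\{|\varepsilon_a|,|\varepsilon_{a'}|\}$. The absolute values of the terms add up to at most $|f|+2^{H+1}M$. The error is at most $2^{4-\Pi/2}$ times this sum, so (4) holds.

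If the filter accepts, we are done. By (3), it always accepts when $q=0$.

**Step 3: the first graph.** Its vertices are the anchors, with values $x_a$. We add an edge from $a$ to $a'$ carrying the map $g(x)=-(px+r)/q$, of weight at most $H$. Then

$$f=q\,(x_{a'}-g(x_a))=p\,(x_a-g^{-1}(x_{a'})).$$

Since the filter rejected, every edge of this graph, traversed in either direction from $c$ to $c'$ with map $k$, satisfies

$$|x_{c'}-k(x_c)|<\eta\max\{|\varepsilon_c|,|\varepsilon_{c'}|\}. \tag{6}$$

Let $W,W',G$ be as in (5). *We claim that $G$ has slope $1$.* The slope is the product of the slopes around the closed walk, so it does not depend on the starting vertex. Start at a vertex $c$ of the walk for which $|\varepsilon_c|$ is largest. Let $G'(x)=(p'x+r')/q'$ be the resulting map, which has weight at most $T$.

Each of the at most $3L$ errors in (6) is multiplied by a slope of absolute value at most $2^T$ on the way back to $c$. Hence

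$$|G'(x_c)-x_c|<3L\cdot2^T\eta\,|\varepsilon_c|\le2^{-5T}|\varepsilon_c|.$$

If $p'\ne q'$, then (3) gives

$$|G'(x_c)-x_c|=\frac{|(p'-q')x_c+r'|}{|q'|}\ge2^{-5T}|\varepsilon_c|,$$

a contradiction. This proves the claim.

Thus $G(y)=y+s$, where $|s|$ and the denominator of $s$ are at most $2^T$. By (5), $f$ is a known rational multiple of

$$e=y_{W'}-y_W-s.$$

We take $y_{W'}-y_W$ from the search tree and subtract $s$. The result satisfies (4), with $e$ in place of $f$ and $M=|s|$. If the filter accepts, we are done. Otherwise $|e|<2^T\eta$.

**Step 4: the second graph.** Its vertices are the walks returned in the first graph, with values $z_W=y_W$. We add an edge from $W$ to $W'$ carrying the translation $G$, and obtain two walks $U,U'$ from Lemma 3.1.

The map of the corresponding closed walk is a translation by some number $\sigma$. It is a signed sum of at most $3L$ numbers $s$, so its denominator is at most $2^{3LT}$. The vertex values cancel around a closed walk, so $\sigma$ is also a signed sum of the corresponding numbers $e$. Thus

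$$|\sigma|<3L\cdot2^T\eta\le2^{-3LT},$$

and therefore $\sigma=0$. Now (5) gives $e=y_{U'}-y_U$, which the search tree supplies to $\Pi/2$ bits. This completes the answer to the query.

**Running time.** A level with $P_i<N$ has $V\le2N/P_i$ anchors. Its first graph returns at most $LV$ distinct walks, and its second at most $L^2V$. So it makes $O(L^3N/P_i)$ queries of level $i+1$, however many queries it receives. In particular, all the graphs satisfy the size bounds of Lemma 3.1.

Apart from its own queries, a query of level $i$ takes $P_iL^{O(1)}$ time. Since $P_{i+1}/P_i=O(L^2)$, each of the $O(\log N)$ levels takes $NL^{O(1)}$ time. Lemma 3.1(a) now gives the deterministic bound.

**Independence.** To use Lemma 3.1(b), we must prevent the low-order bits of answers from carrying information about the shifts. We do this by random rounding, as in [18].

Suppose level $i$ has computed the requested value $z$ to $2P$ bits, as $\hat z$. It draws a fresh $\rho$, uniform among the multiples of $2^{-2P}$ in $[1,2)$. It truncates $\rho\hat z$ to $P+2$ significant bits, divides by $\rho$, and returns the result. This answer is always correct to $P$ bits.

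In an *ideal run*, $\rho z$ is truncated instead of $\rho\hat z$. The two answers differ only if a truncation point lies between these two numbers. There are $O(2^P)$ relevant truncation points, and each is affected by $O(1)$ choices of $\rho$. So, given the past, the answers differ with probability $O(2^{-P})=O(N^{-10})$.

In the ideal run, an answer depends only on the exact value and on its own $\rho$. Imagine that each level draws the $\rho$'s for the queries it makes from three separate streams: one for Step 2 and one for each graph. The queries that a level receives depend only on the shifts and streams of lower levels. These queries and the first stream determine the edges of the first graph. Adding the second stream and the shifts of the first graph determines the edges of the second graph.

Each edge sequence is thus independent of the shifts used for it, and Lemma 3.1(b) applies to the graphs one after another. With probability $1-O(N^{-3}\log N)$, the ideal run satisfies all the counts above and has at most $N^2$ queries. The actual run agrees with it on the first $N^2$ answers with probability $1-O(N^{-8})$. Since $L=O(\log^2N)$, the Las Vegas bound follows. $\square$

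**Corollary 3.5.** *Consider a computation that reads fractions and applies additions, subtractions, multiplications and comparisons. Suppose each number is either output or used as an arithmetic operand, at most once in all, although it may be compared any number of times. Let $N$ be a known bound on the total length of the fractions read plus the number of comparisons. Then these operations can be performed exactly in deterministic time $N^{1+o(1)}$, or in Las Vegas time $\tilde O(N)$.*

*Proof.* The *mass* of a number is the total length of the fractions from which it was computed. It bounds the length of the number. We represent each number by a node whose depth is at most three times its mass. A fraction that is read becomes a child of the root.

For an arithmetic operation, evaluate the operand of smaller mass $m$ exactly, by composing its path in $\tilde O(m)$ time. The result is the image of the other operand under a map of weight at most $3m$, so we call Extend. A product by $0$ is represented by the root.

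Each fraction belongs to the smaller operand at most $\log N$ times. Hence the total weight is $O(N\log N)$, and the evaluations take $\tilde O(N)$ time. The outputs have total mass at most $N$ and are evaluated in the same way. Now apply Theorem 3.4. $\square$

## 4 Exact Implementations of the GCP Scheme

In this section we apply affine trees to formula (1). When $\beta=0$, each matrix entry is an operand only once. When $\beta\neq0$, the long number $D(A,A')$ enters every entry of the new row. For class II we remove it by giving each cluster an *offset*. Put $\pi_A=0$ for singletons, and

$$\pi_C=\alpha\pi_A+\alpha'\pi_{A'}+\beta D(A,A').$$

For an ordered pair of clusters let $E(A,B)=D(A,B)-\pi_A$. Then (1) becomes

$$E(C,B)=\alpha E(A,B)+\alpha'E(A',B). \tag{7}$$

**Lemma 4.1.** *For a class II formula with $b$-bit coefficients and $b$-bit integer input, $\pi_A$ has length $O(|A|b)$, and $D(A,B)$ and $E(A,B)$ have length $O((|A|+|B|)b)$.*

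*Proof.* Let $q_A\le2^{3b|A|}$ be the product of the denominators of all the coefficients used in the joins that formed $A$, and let $K=3\cdot2^b$. By induction on the joins, $q_Aq_BD(A,B)$ and $q_A\pi_A$ are integers, and

$$|D(A,B)|\le2^bK^{|A|+|B|-2},\qquad|\pi_A|\le2^bK^{|A|-1}.\qquad\square$$

**Theorem 4.2.** *Let the coefficients of (1) be $b$-bit fractions computable in $\tilde O(b)$ time. Suppose that the formula is of class I and the input consists of $b$-bit fractions, or that it is of class II and the input consists of $b$-bit integers. Then the GCP scheme has an exact implementation that runs in deterministic time $(n^2b)^{1+o(1)}$, and one that runs in Las Vegas time $\tilde O(n^2b)$.*

*Proof.* **Class I.** Keep all current entries in one heap. After comparing $D(A,B)$ with $D(A',B)$, formula (1) reads

$$D(C,B)=(\alpha\pm\gamma)D(A,B)+(\alpha'\mp\gamma)D(A',B).$$

We read these two coefficients afresh for every entry. Each entry is then either an operand once, or is output as the dissimilarity of a join. In all, $O(n^2)$ fractions are read and $O(n^2\log n)$ comparisons are made. Corollary 3.5 applies.

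**Class II.** The offsets are stored explicitly. Each pair of clusters is *owned* by the larger of the two, with ties settled arbitrarily. If $A$ owns $\{A,B\}$, we represent $E(A,B)$ by a node of an affine tree. The pairs owned by $A$ form its *row*, which is kept in a heap. Within a row, the order by $E$ is the order by $D$.

Each pair has its own path from the root. The path consists of an initial edge of weight $O(|A|b)$, where $A$ is the owner, followed by *extension edges*. To *evaluate* a pair, we compose its path and reduce the result to lowest terms. We then replace its node by a new child of the root with the same value. By Lemma 4.1, this gives a valid initial edge.

Every extension edge is composed at most once, so we charge that work to the edge. Apart from this, an evaluation takes $\tilde O(|A|b)$ time and adds $O(|A|b)$ weight.

To select a pair, evaluate the minimum of every row, add its offset, and run a balanced tournament on the results. Since the cluster sizes sum to $n$, this costs $\tilde O(nb)$. Let $A,A'$ be the selected clusters, with $|A|\ge|A'|$. We compute $\pi_C$, and treat each other cluster $B$ as follows.

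- If $A$ owns $\{A,B\}$, then $C$ owns $\{C,B\}$. We evaluate $\{A',B\}$ to obtain $E(A',B)$. By (7), $E(C,B)$ is the image of $E(A,B)$ under a map of weight $O((|A'|+|B|)b)$, so we add one extension edge. If $\alpha=0$, we start a new path instead.
- Otherwise $|B|\ge|A|$. We evaluate both old pairs, compute $D(C,B)$ explicitly, and start a new path. All the numbers involved have length $O(|B|b)$.

Summing over $B$, the join adds weight $O(n|A'|b)$ and spends $\tilde O(n|A'|b)$ time on explicit arithmetic. Building the heap of $C$ and making $O(1)$ changes in every other heap takes $O(n\log n)$ comparisons.

An element lies in the smaller joined cluster at most $\log n$ times, so $\sum|A'|\le n\log n$. (The same accounting is used for graph clustering in [6].) Theorem 3.4 therefore applies with $N=O(n^2b\log n)$. $\square$

## 5 An Optimal Implementation of WPGMA and the Median Method

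In this section $\alpha=\alpha'=1/2$, $\beta\in\{0,-1/4\}$ and $\gamma=0$. The machine has words of $w\ge\log n$ bits, and the input entries are integers of absolute value at most $2^w$. All numbers are now dyadic, which lets us replace the affine tree by a simpler structure and remove the extra factors from the running time.

Let $h(A)$ be the height of the hierarchy on $A$, with $h=0$ for singletons. The heights of the current clusters sum to at most $n$.

**Lemma 5.1.** *(a) The sum of $\min\{h(A),h(A')\}$ over all joins is at most $n$.*

*(b) The offset $\pi_A$ is a multiple of $2^{-2h(A)}$, and $E(A,B)$ is a multiple of $2^{-h(A)-2h(B)}$. Both have absolute value less than $2^{w+1}$.*

*Proof.* (a) By induction, the sum over the joins that formed $C$ equals $|C|-1-h(C)$.

(b) Let $S(A,B)$ be the dissimilarity that the WPGMA formula gives for the same sequence of joins. It is a multiple of $2^{-h(A)-h(B)}$, and $|S(A,B)|\le2^w$. Induction using (7) gives $D(A,B)=S(A,B)+\pi_A+\pi_B$, so $E(A,B)=S(A,B)+\pi_B$.

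For WPGMA all offsets are $0$. For the median method the last identity gives $\pi_C=\frac14(\pi_A+\pi_{A'}-S(A,A'))$. By induction, $\pi_C$ is a multiple of $2^{-2h(C)}$ and $|\pi_C|\le2^{w-1}$. $\square$

A *digit* is a $w$-bit number. A *tail* is an infinite sequence of digits that is eventually zero. The next lemma uses a device from online text indexing [2].

**Lemma 5.2.** *A collection of $O(n^2)$ tails can be maintained so that prefixing a digit to a tail (a push) takes $O(\log n)$ time, while removing the first digit (a pop) and comparing two tails lexicographically take $O(1)$ time.*

*Proof.* Represent a tail by its first digit and a pointer to the rest. The zero tail points to itself. Keep all distinct tails in lexicographic order, both in a balanced search tree and in the list structure of Dietz and Sleator [7]. That structure inserts next to a given item, and compares the positions of two items, in constant deterministic time.

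A push searches the tree for the pair (digit, rest) and inserts it if it is new. Each step of the search takes one digit comparison and one list query. $\square$

**Theorem 5.3.** *On a RAM with words of $w\ge\log n$ bits, WPGMA and the median method have exact deterministic implementations that run in $O(n^2)$ time on $w$-bit integer input.*

*Proof.* Call a cluster *low* if its height is at most $w$, and *high* otherwise. There are at most $n/w$ high clusters at any time. Offsets are stored explicitly.

The dissimilarity of two low clusters occupies $O(1)$ words. We store these in a matrix and use Eppstein's quadtree [9, Theorem 2]. It maintains the closest pair among at most $n$ objects in $O(n)$ time per insertion or deletion, given constant-time access to the distances and to their order.

**Representation.** Every other pair is owned by its higher cluster, with ties settled arbitrarily. If $A$ owns $\{A,B\}$, its row has the entry

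$$X(A,B)=2^{h(A)}\big(E(A,B)+2^{w+1}\big).$$

By Lemma 5.1, this is a positive multiple of $2^{-2h(B)}$ smaller than $2^{h(A)+w+2}$. Write it in base $2^w$, allowing negative digit positions, and let

$$\kappa(A,B)=\left\lfloor\frac{h(A)-2h(B)}{w}\right\rfloor-1 .$$

The $O(1+h(B)/w)$ digits at positions $\kappa(A,B)$ and above are stored in an array, called the *head*. The remaining digits, most significant first, form a tail.

An entry can be written out in full in $O(h(A)/w)$ time. Two entries $X(A,B)$ and $X(A,B')$ can be compared in $O(1+(h(B)+h(B'))/w)$ time: read both down to the end of the longer head, and then compare the remaining tails. Each row is kept in a balanced tournament tree with $n$ leaves.

**Selection.** Write out the winner of each row and convert it to a dissimilarity. Run a balanced tournament on these values and the closest low pair. The values have $O(1+n/w)$ digits in total, and each takes part in $O(\log n)$ comparisons. So selection takes $O(n)$ time.

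**Reduction.** Let $A,A'$ be joined, with $h(A)\ge h(A')$, so that $h(C)=h(A)+1$. Consider another cluster $B$.

*Case 1: $A$ is high and owns $\{A,B\}$.* By (7),

$$X(C,B)=X(A,B)+2^{h(A)}\big(E(A',B)+2^{w+1}\big).$$

The added term can be written out in $O(1+(h(A')+h(B))/w)$ time. It is a multiple of $2^{h(A)-h(A')-2h(B)}$, so its digits below position $\kappa(A,B)-\lfloor h(A')/w\rfloor$ are zero. We pop $\lfloor h(A')/w\rfloor$ digits from the tail, perform the addition, and push that many digits back. If $\kappa(C,B)>\kappa(A,B)$, we push one more digit from the head.

*Case 2: otherwise.* Now either $h(B)\ge h(A)$, or $A$ and $B$ are both low. We compute $D(C,B)$ explicitly in $O(1+h(B)/w)$ time. If $C$ and $B$ are low, we store it in the matrix. Otherwise we *create* an entry in the row of the owner, using $O(1+h(B)/w)$ pushes.

Apart from pushes, the reduction takes $O(n+nh(A')/w)$ time. By Lemma 5.1(a), this sums to $O(n^2)$.

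**Tournaments.** If $C$ is high, we build its tournament from scratch. Each entry takes part in $O(\log n)$ of the $O(n)$ comparisons, so the time is

$$O\Big(n+\log n\cdot\sum_Bh(B)/w\Big)=O(n).$$

In the row of any other high cluster $B$, only $O(1)$ leaves change. This requires $O(\log n)$ comparisons of cost $O(h(B)/w)$ each. The total over all $B$ is again $O(n)$.

**Pushes.** It remains to show that there are $O(n^2/w)$ pushes, since by Lemma 5.2 they then take $O(n^2)$ time.

In Case 2, the creations with $B$ high use $O(n/w)$ pushes per join. A creation with $B$ low occurs only when $h(C)=w+1$. The clusters of this height are pairwise disjoint, so there are at most $n/w$ of them, and each causes $O(n)$ creations and pushes. Thus Case 2 accounts for $O(n^2/w)$ creations and pushes.

In Case 1, the digits pushed back number at most $nh(A')/w$ per join, and hence $O(n^2/w)$ in all. Each update of an entry raises the height of its owner by one and leaves $B$ unchanged. So $\kappa$ increases once in every $w$ consecutive updates of that entry. The number of additional pushes is therefore at most $n^2/w$ plus the number of creations. $\square$

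To summarize, every method in Table 1 with rational coefficients can be executed exactly on integer input in time nearly linear in the bit size of the input. For class I the same holds on fractional input, and for WPGMA and the median method the classical $O(n^2)$ bound [5, 9] holds in full on a word RAM. Our results do not cover formulae in which $\beta\ne0$ is combined with $\gamma\ne0$ or with coefficients depending on $|B|$, nor fractional input when $\beta\neq0$. These cases remain open, except where the entries stay short, as in Ward's method on integers.
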